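# The Stability Boundary of Functional Coefficients Network Autoregressions on Diffuse Networks

Claude

*Autonomous unpublished manuscript*

*Abstract:* The known stability condition for the Functional Coefficients Network Autoregressive (FCNAR) model replaces every coefficient function by its supremum. This paper finds the true boundary for independent exogenous thresholds, in the limit where the largest network weight tends to zero. The result allows any lag order and coefficients of either sign, and it is uniform over networks of all sizes and shapes. When the nodes share their autoregressive part, the Lyapunov exponent and all moment growth rates are given by a deterministic min–max formula. The formula balances the $p$th moment growth of an isolated node against the $\ell^p$ growth of the mean model. For nonnegative mean effects it has a closed form, which extends to heterogeneous nodes: each node must be stable in first moment, and the mean model must be stable. For signed effects, two networks with the same eigenvalues can lie on opposite sides of the boundary.

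## 1. Introduction

Functional coefficient autoregressions (Chen and Tsay, 1993) capture nonlinear dynamics by letting the coefficients depend on a threshold variable. Network autoregressions (NAR) describe many series at once by regressing each on its own past and on an average over its neighbors (Zhu et al., 2017; Knight et al., 2020; Yin et al., 2021). Yin et al. (2024) combined the two ideas in the FCNAR model
$$X_{it}=\sum_{l=1}^q a_{i,l}(U_{it})X_{i,t-l}+\sum_{l=1}^q b_{i,l}(U_{it})\,w_iX_{t-l}+\epsilon_{it},\qquad i=1,\dots,N. \tag{1.1}$$
Here $w_i$ is the $i$th row of a row-normalized weight matrix $W$. Unequal lag orders are handled by adding zero coefficients.

Inference for (1.1) rests on stationarity. Yin et al. (2024) obtain it when the linear model formed from the suprema of $|a_{i,l}|$ and $|b_{i,l}|$ is stable. Armillotta and Fokianos (2023) use a similar contraction condition for other nonlinear network models. For one lag and identical nodes, the condition reads $\sup|a|+\sup|b|<1$. It does not involve the network, and it fails in the main simulation design of Yin et al. (2024), where the left side is at least $1.55$. Their Remark 1 examines numerically how the number of neighbors affects their condition. How it affects stability itself is left open.

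We answer this question for independent exogenous thresholds on *diffuse* networks, meaning that
$$\delta=\max_{i,j}w_{ij}$$
is small. No upper bound is placed on $N$, so a diffuse network can be very sparse. For one lag and identical nodes with positive mean effects, the limiting stability region is the same on all networks:
$$E|a(U)|<1\quad\text{and}\quad Ea(U)+Eb(U)<1. \tag{1.2}$$
An isolated node needs only $E\log|a(U)|<0$. Thus many neighbors average out the fluctuations of the network effect, but make those of the autoregressive effect more dangerous. For signed effects the geometry of the network also matters, and Theorem 1 identifies how.

The main work is to prove necessity. There are three obstacles: (i) growth may come from rare runs of large coefficients at ever-changing nodes, (ii) contributions of different paths can cancel, and (iii) $W$ may be far from normal, so that its eigenvalues do not describe how shocks travel.

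For a fixed network, Bougerol and Picard (1992) reduce stationarity to the sign of a Lyapunov exponent, which they do not evaluate. The criterion of Nicholls and Quinn (1982) concerns second moments. The closest evaluations come from physics, where the destabilizing effect of weak coupling goes back to Daido (1984). For a related model on the complete graph, Takeuchi et al. (2011) predict by a diffusion approximation an exponent that equals $\log E|a|$ when $|a|$ is log-normal. Velasco et al. (2021) obtain the growth rate of the mean for positive multipliers, and Bernard et al. (2025) treat heterogeneous growth rates. These analyses are not rigorous. There are rigorous results for directed polymers with positive weights on the complete graph (Comets et al., 2017) and with complex weights on a tree (Derrida et al., 1993). The competition between the mean and moments of order $p\in(1,2]$ is familiar from the latter paper and from Biggins (1992), and our upper bound follows their $L^p$ approach. Our lower bound uses neither positivity nor a tree structure.

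Section 2 states the main results, Section 3 applies them to specific models, and Section 4 lists what remains open. The proofs are in the Supplementary Material.

**Notation.** We write $|x|_p=(\sum_j|x_j|^p)^{1/p}$ for vectors and $\|Z\|_s=(E|Z|^s)^{1/s}$ for random variables. The operator norm, Frobenius norm and spectral radius of a matrix are $\|M\|$, $\|M\|_F$ and $\rho(M)$. The entrywise product is $\odot$. Powers, ratios and inequalities of vectors are entrywise, and $e_j$ is the $j$th unit row vector.

## 2. Stability of the FCNAR Process on Diffuse Networks

Let $A_{lt}$ and $B_{lt}$ be diagonal with entries $a_{i,l}(U_{it})$ and $b_{i,l}(U_{it})$, and put $G_{lt}=A_{lt}+B_{lt}W$. Stacking $X_t,\dots,X_{t-q+1}$ gives
$$\mathbf X_t=\mathbf G_t\mathbf X_{t-1}+\mathcal E_t,\qquad 
\mathbf G_t=\begin{bmatrix}G_{1t}&\cdots&G_{q-1,t}&G_{qt}\\ I&&&0\\ &\ddots&&\vdots\\ &&I&0\end{bmatrix}.$$
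The almost sure growth rate and the growth rates of the moments are
$$\Gamma_0=\exp\Big(\lim_{t}\tfrac1tE\log\|\mathbf G_t\cdots\mathbf G_1\|\Big),\qquad 
\Gamma_s=\lim_t\big(E\|\mathbf G_t\cdots\mathbf G_1\|^s\big)^{1/(st)},\quad s>0.$$
The limits exist by subadditivity and are nondecreasing in $s$.

**Assumption 1.** The $U_{it}$ are independent over $i$ and $t$, and identically distributed over $t$. The vector of the $2q$ coefficients of a node has one of finitely many fixed, compactly supported laws, called *types*. Every type occurs in the network.

**Assumption 2.** As a random variable, $a_{i,1}(U_{it})$ is not a linear combination of the constant $1$ and the other coefficients of node $i$. Also, $b_{i,1}(U_{it})$ is not a linear combination of $b_{i,2}(U_{it}),\dots,b_{i,q}(U_{it})$.

Call two nodes *peers* if their vectors of autoregressive coefficients have the same law.

**Assumption 3.** $W$ has nonnegative entries and unit row sums. Each node puts total weight at least $\omega$ on its peers, where $\omega>0$ is fixed.

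**Assumption 4.** There are $K_0,\nu>0$ such that every nonconstant linear combination $Z$ of the coefficients of one node satisfies $P(|Z-x|\le y\,\mathrm{sd}(Z))\le K_0y^\nu$ for all $x\in\mathbb R$ and $y>0$.

The answer has two ingredients. The first concerns a node on its own. Let $\psi_{i,n}$ be its random impulse response:
$$\psi_{i,0}=1,\qquad \psi_{i,n}=\sum_l a_{i,l}(U_{in})\psi_{i,n-l}\quad(n\ge1),$$
with $\psi_{i,n}=0$ for $n<0$. Define
$$m_i(p)=\limsup_n\|\psi_{i,n}\|_p^{1/n},\qquad m(p)=\max_i m_i(p).$$
For $q=1$, this is simply $m_i(p)=\|a_{i,1}(U_{it})\|_p$.

The second ingredient is the *mean model*, the linear NAR whose coefficients $\bar a_{i,l},\bar b_{i,l}$ are the expectations of those in (1.1). Put $\bar G_l=EG_{lt}$ and $\bar{\mathbf G}=E\mathbf G_t$. Its moving average matrices are $\Psi_0=I$ and $\Psi_n=\sum_l\bar G_l\Psi_{n-l}$, with $\Psi_n=0$ for $n<0$. For $p>1$, define
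$$Q_p(z)_{ij}=\sum_{n\ge0}z^{-np}\,|(W\Psi_n)_{ij}|^p,\qquad \rho_p(W)=\inf\{z>0:\rho(Q_p(z))<1\},$$
where $\rho(Q_p(z))=\infty$ if a series diverges. The function $m$ is nondecreasing in $p$, while $\rho_p(W)$ is nonincreasing.

Throughout, $o(1)$ denotes a quantity that tends to zero as $\delta\to0$, **uniformly in $N$, in $W$ and in the assignment of types to nodes**. The types, $\omega$ and $s$ are held fixed.

**Theorem 1 (The stability boundary).** *Suppose Assumptions 1–3 hold and all nodes are peers. Let*
$$\mathcal R(W)=\inf_{1<p\le2}\max\{m(p),\rho_p(W)\}.$$
*Then, for every $s>0$,*
$$\Gamma_s=\max\{m(s),\mathcal R(W)\}+o(1).$$
*If Assumption 4 also holds, then $\Gamma_0=\mathcal R(W)+o(1)$.*

The next result allows heterogeneous autoregressive effects and gives a closed form.

**Theorem 2 (Closed form).** *Suppose Assumptions 1–3 hold. Let $s>0$, or let $s=0$ and suppose Assumption 4 holds. Then*
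$$\Gamma_s\ge\max\{m(s\vee1),\rho(\bar{\mathbf G})\}-o(1).$$
*Moreover, $\Gamma_s=\max\{m(s\vee1),\rho(\bar{\mathbf G})\}+o(1)$ in each of the following cases.*

*(a) All mean coefficients are nonnegative, and $\sum_l\bar b_{i,l}>0$ for every $i$.*

*(b) There is one type, and the following hold for fixed $K$ and $D$. There are $\pi_i\in[1,K]$ with $\pi_iw_{ij}=\pi_jw_{ji}$. For every $n\ge1$, at most $Kn^D/\delta$ nodes lie within $n$ steps of any node.*

Case (b) covers equally weighted banded, lattice and complete networks.

A *stationary solution* will mean a strictly stationary solution for which $\mathbf X_t$ is independent of later thresholds and errors.

**Corollary 1.** *Suppose Assumptions 1–4 hold. Let the error vectors be i.i.d. and independent of the thresholds, with a density and a finite moment of order $s>0$. Put $\Lambda=\mathcal R(W)$ in the setting of Theorem 1, and $\Lambda=\max\{m(1),\rho(\bar{\mathbf G})\}$ in cases (a) and (b) of Theorem 2. For every $\eta>0$ there is $\delta_0>0$, independent of $N$ and $W$, such that the following hold when $\delta\le\delta_0$.*

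*(i) If $\Lambda\le1-\eta$, there is a unique stationary solution. Its moment of order $s$ is finite if $m(s)<1$ and infinite if $m(s)>1$.*

*(ii) If $\Lambda\ge1+\eta$, there is no stationary solution.*

**Remark 1.** The formula can be understood as follows. Runs of large coefficients give each node a power tail whose index solves $m(p)=1$, as in Kesten (1973). If $p<2$, a weighted sum of such fluctuations has the size of the $\ell^p$ norm of the weights. For lighter tails it has the size of the $\ell^2$ norm. The weights through which fluctuations reach the network regressor of node $i$ are $w_i\Psi_n$. The condition $\rho_p(W)<1$ says that this feedback dies out.

**Remark 2.** Assumptions 2 and 4 are used only for the lower bounds. For $q=1$, Assumption 2 says that $b$ is not identically zero and $a$ is not an affine function of $b$. By the Remez inequality, Assumption 4 holds for polynomial coefficient functions when the thresholds have a bounded density on a compact interval. It also holds for splines, provided no nonconstant linear combination of them is constant between two knots. Some such assumption is needed for $s=0$: if $q=1$ and $P(a=b=0)>0$, then $\Gamma_0=0$ on every finite network.

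**Remark 3.** The least squares theory of Yin et al. (2024) uses the second moments of the regressors. When $\Lambda\le1-\eta$ and $m(2)>1$, Corollary 1 shows that the process is stationary but some of these moments are infinite.

## 3. Applications to Specific Models

All examples have one lag and one type, with errors as in Corollary 1 for $s=2$.

### 3.1 Linking stationary nodes can destroy stationarity

Let $a(U)$ be uniform on $[-\alpha,\alpha]$ and let $b\equiv\beta>0$. The supremum condition is $\alpha+\beta<1$. Theorem 2(a) gives
$$\Gamma_0=\max\{\alpha/2,\beta\}+o(1),\qquad \Gamma_2=\max\{\alpha/\sqrt3,\beta\}+o(1).$$
An isolated node is stationary when $\alpha<e$. So for $2<\alpha<e$, any fixed network effect, however small, destroys stationarity on every sufficiently diffuse network.

### 3.2 The simulation design of Yin et al. (2024)

Take independent standard normal thresholds and
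$$a(u)=0.138+(0.316+0.982u)e^{-3.89u^2},\qquad b(u)=-0.437-(0.659+1.260u)e^{-3.89u^2}.$$
Here $|a(0)|+|b(0)|=1.55$. However, $\sup|a|<0.7$, $\bar a\approx0.245$ and $\bar b\approx-0.659$. Hence $|w_i\Psi_n|_1\le0.91^n$ and $|w_i\Psi_n|_\infty\le\delta\,0.91^n$, which gives $\rho_2(W)\le0.91+o(1)$. By Theorem 1, $\Gamma_2<1$ on every sufficiently diffuse network, so the process is stationary with finite variance there.

### 3.3 Eigenvalues do not decide stability

A linear NAR with identical nodes depends on $W$, as far as stability is concerned, only through its eigenvalues. This fails for the FCNAR model, even in the limit. In particular, the closed form of Theorem 2 cannot hold for all networks.

**Theorem 3.** *Let $a(U)$ be uniform on $[-1.77,2.17]$ and let $b\equiv-1$. For every $\delta_0>0$ there are two symmetric weight matrices with $\delta\le\delta_0$ and the same set of eigenvalues, such that $\Gamma_0<1$ for one and $\Gamma_0>1$ for the other. For both, $E|a(U)|<1$ and $\rho(\bar{\mathbf G})<1$.*

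## 4. Concluding Remarks

On diffuse networks, stability of the FCNAR model with independent thresholds reduces to two simpler objects: one isolated node and one linear NAR. Several cases remain open. The proofs do not cover serially dependent thresholds, including lagged values of the outcome. They give no explicit rate for the $o(1)$ terms and do not decide the case $\Lambda=1$. Assumption 2 excludes from the lower bounds the two-regime models in which $a$ and $b$ switch together. Finally, the exact boundary is not determined here when the autoregressive parts are heterogeneous and the mean effects are signed.

## Supplementary Material

### S1. Auxiliary results

Constants $c,C>0$ may depend on the types, on $\omega$ and on fixed parameters such as $s,p,\eta$. They never depend on $N$, $W$, the assignment of types or time. "For small $\delta$" means for all $\delta$ below such a constant.

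Let $\hat a_l,\hat b_l$ bound the absolute values of the lag-$l$ coefficients of all types, and put $L=3+\sum_l(\hat a_l+\hat b_l)$. Given $\eta\in(0,1)$ and $p\in(1,2]$, set
$$\kappa=\frac{\eta}{2\log L}\in(0,1),\qquad \theta=\delta^{\kappa(1-1/p)}.$$
Thus $L^\kappa=e^{\eta/2}$, and $\theta\to0$ as $\delta\to0$.

The centered coefficients at time $t$ are denoted by $a^\circ_{j,l,t}$ and $b^\circ_{j,l,t}$. The thresholds at times $1,\dots,t$ generate $\mathcal F_t$. Let $\Pi_n$ be the upper left $N\times N$ block of $\mathbf G_1\cdots\mathbf G_n$. It has the law of the $n$-step impulse response of (1.1), and $E\Pi_n=\Psi_n$.

**Lemma S1.**

*(a) For $s>0$, $\Gamma_s=\limsup_n(E\|\Pi_n\|^s)^{1/(sn)}\le L$. Also $\rho(\bar{\mathbf G})=\limsup_n\|\Psi_n\|^{1/n}$.*

*(b) The entry $(\Pi_n)_{jj}$ differs by at most $\delta L^n$ from a copy of $\psi_{j,n}$ that depends only on $U_{j1},\dots,U_{jn}$. If $x$ is $w_i\Pi_n$ or $w_i\Psi_n$, then for every vector $g>0$,*
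$$|x\odot g^{1-\kappa}|_p\le\theta e^{\eta n/2}\,|x\odot g|_p^{1-\kappa}. \tag{S.1}$$

*(c) Each $m_i$ is continuous and nondecreasing on $(0,\infty)$.*

*(d) If $z>\rho_p(W)$, there is $g>0$ with*
$$\sum_{n\ge0}z^{-np}|w_i\Psi_n\odot g|_p^p<g_i^p\quad\text{for all }i. \tag{S.2}$$
*Conversely, (S.2) implies $z\ge\rho_p(W)$. Moreover, $\rho_p(W)$ is nonincreasing in $p$.*

*Proof.* (a) The absolute row sums of $\mathbf G_t$ are at most $L$. A state consists of $q$ consecutive values of the process, and an initial state acts as bounded inputs at times $1,\dots,q$. So, up to a factor independent of $t$, $\|\mathbf G_t\cdots\mathbf G_1\|$ is at most a sum of $q^2$ norms of impulse responses with lengths between $t-2q$ and $t$. The reverse bound is immediate. The same argument applies to $\bar{\mathbf G}$.

(b) Expand $\Pi_n$ into products of the matrices $A_{lt}$, $B_{lt}$ and $W$. The products without $W$ sum to a diagonal matrix whose entries are the stated copies of $\psi_{j,n}$. The sum of the products with $k$ factors $W$ is dominated entrywise by $c_kW^k$, where $c_k\ge0$ and $\sum_kc_k\le L^n$. For $k\ge1$, the matrix $W^k$ has unit row sums and entries at most $\delta$. This proves the first claim.

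It also gives $|x|_1\le L^n$ and $|x|_\infty\le\delta L^n$, so $|x|_p\le\delta^{1-1/p}L^n$. Hölder's inequality $|x\odot g^{1-\kappa}|_p\le|x|_p^\kappa|x\odot g|_p^{1-\kappa}$ now gives (S.1).

(c) Since $|\psi_{i,n}|\le L^n$, we have $m_i(p_1)\le m_i(p_2)\le m_i(p_1)^{p_1/p_2}L^{1-p_1/p_2}$ for $0<p_1<p_2$.

(d) Inequality (S.2) says $Q_p(z)g^p<g^p$. For a nonnegative matrix, such a vector exists exactly when the spectral radius is below one. After division by $g_i^p$, (S.2) says that the $p$th powers of the numbers $z^{-n}|(W\Psi_n)_{ij}|g_j/g_i$ sum to less than one. This remains true for larger $p$. ∎

For a column vector $v$, put $v_n=\Psi_nv$. Treating the network term as an input to node $j$ gives
$$v_{n,j}=(E\psi_{j,n})v_j+\sum_{k=1}^n(E\psi_{j,n-k})\sum_l\bar b_{j,l}\,w_jv_{k-l}. \tag{S.3}$$

Row vectors $\mathbf r\in\mathbb R^{Nq}$ have $q$ blocks, and $r$ denotes the first block of $\mathbf r$. The $l$th block of $\mathbf r\mathbf G_t$ is $rG_{lt}$ plus the $(l+1)$th block of $\mathbf r$, which is taken to be zero for $l=q$. A row vector in $\mathbb R^N$ is identified with the vector that has it in the first block and zeros elsewhere. We write $e_j^{[l]}$ for $e_j$ placed in block $l$. A *quadratic seminorm* is the square root of a positive semidefinite quadratic form.

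The next lemma limits cancellation within one time step.

**Lemma S2.** *For every $s>0$ there are $c_0,C>0$ such that, for all quadratic seminorms $S$, all $\mathbf r$ and all $i$,*
$$\|S(\mathbf r\mathbf G_1)\|_s\ge c_0\Big(\sum_jr_j^2S(e_j)^2\Big)^{1/2},\qquad S(w_i)\le C\|S(e_i\mathbf G_1)\|_s+C\sum_lS(e_i^{[l]}).$$

*Proof.* Write $V=\mathbf r\mathbf G_1=\mathbf r\bar{\mathbf G}+\sum_jV_j$, where the $l$th block of $V_j$ is $r_j(a^\circ_{j,l,1}e_j+b^\circ_{j,l,1}w_j)$. The $V_j$ are independent and centered, so
$$ES(V)^2=S(\mathbf r\bar{\mathbf G})^2+\sum_jES(V_j)^2.$$
Expand $V_j$ in an orthonormal basis of the span of the centered coefficients of node $j$. The basis elements are bounded, so $S(V_j)\le C\|S(V_j)\|_2$ almost surely. We also have
$$ES\Big(\sum_jV_j\Big)^4\le\sum_jES(V_j)^4+3\Big(\sum_jES(V_j)^2\Big)^2.$$
Thus $\|S(V)\|_4\le C\|S(V)\|_2$, and Hölder's inequality gives $\|S(V)\|_2\le C\|S(V)\|_s$.

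By Assumption 2, there is a centered function $\phi$ of the coefficients of node $j$ with $\|\phi\|_2\le C$ and $E[\phi a_{j,1}]=1$ that is orthogonal to the other coefficients. Then $E[\phi V_j]=r_je_j$. Hence $|r_j|S(e_j)\le C\|S(V_j)\|_2$, which proves the first inequality.

Similarly, there is $\phi$ with $\|\phi\|_2\le C$, $E[\phi b_{i,1}]=1$ and $E[\phi b_{i,l}]=0$ for $l\ge2$. Then
$$E[\phi\, e_i\mathbf G_1]=w_i+\sum_lE[\phi a_{i,l}]\,e_i^{[l]}.$$
Applying $S$ proves the second inequality. ∎

### S2. The upper bound

**Proposition S1.** *Fix $u>1$, $\eta\in(0,1)$ and $K_1\ge1$ with $m(u)\le e^\eta$, and put $p=\min(u,2)$. The following holds for small $\delta$. If some $g>0$ satisfies*
$$|w_i\Psi_n\odot g|_p\le K_1e^{\eta n}g_i\quad\text{for all }i,n,$$
*then $\Gamma_u\le e^{2\eta}$.*

*Proof.* Put $h=g^{1-\kappa}$. By (S.1),
$$|w_i\Psi_n\odot h|_p\le K_1\theta e^{3\eta n/2}h_i. \tag{S.4}$$
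Run (1.1) without errors from a fixed $X_0=x$, with $X_t=0$ for $t<0$. Let $Y_t=WX_t$, and define the finite numbers
$$x_T^*=\max_{i,\,t\le T}\frac{\|X_{it}\|_u}{e^{2\eta t}h_i},\qquad y_T^*=\max_{i,\,t\le T}\frac{\|Y_{it}\|_u}{e^{2\eta t}h_i}.$$
Below, $C_x$ may depend on $x$ and on the network, but not on $T$.

First solve the recursion at node $i$, treating the network term as an input:
$$X_{it}=\psi_i(0,t)x_i+\sum_{k=1}^t\psi_i(k,t)\sum_lb_{i,l}(U_{ik})Y_{i,k-l}.$$
Here $\psi_i(k,t)$ is a copy of $\psi_{i,t-k}$ that is independent of $\mathcal F_k$. Since $\sum_ne^{-2\eta n}\|\psi_{i,n}\|_u\le C$, we get $x_T^*\le C_x+Cy_T^*$.

Next solve it around the mean model. With $\xi_{jt}=\sum_l(a^\circ_{j,l,t}X_{j,t-l}+b^\circ_{j,l,t}Y_{j,t-l})$,
$$Y_{it}=w_i\Psi_tx+\sum_{n=0}^{t-1}\sum_j(W\Psi_n)_{ij}\,\xi_{j,t-n}.$$
For fixed $t$, the $\xi_{jt}$ are martingale differences in $j$. For $t\le T$ they satisfy $\|\xi_{jt}\|_u\le Ce^{2\eta t}h_j(x_T^*+y_T^*)$.

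Burkholder's (1973) inequality $\|\sum d_j\|_u\le C\|(\sum d_j^2)^{1/2}\|_u$ for martingale differences implies $\|\sum d_j\|_u\le C(\sum\|d_j\|_u^p)^{1/p}$. Apply this for each $n$, use (S.4), and sum $e^{-\eta n/2}$ over $n$. The result is
$$y_T^*\le C_x+C\theta(x_T^*+y_T^*).$$
For small $\delta$, the two inequalities bound $x_T^*$ uniformly in $T$. Since $x$ is arbitrary, Lemma S1(a) gives $\Gamma_u\le e^{2\eta}$. ∎

### S3. The lower bound

The idea is to construct the vector $g$ in (S.2) from the stable random system itself.

**Proposition S2.** *Fix $s>0$, $\eta\in(0,1)$ and $p\in(1,2]$ such that either $p=2$ or $\min_im_i(p)>1$. For small $\delta$, the condition $\Gamma_s<1$ implies*
$$m(s\vee1)\le1\qquad\text{and}\qquad\rho_p(W)\le e^{2\eta}.$$

*Proof.* Write $\mathbf r_t=\mathbf r\mathbf G_1\cdots\mathbf G_t$, with first block $r_t$.

**Step 1: following one node.** Let $I$ be a class of peers and let $\alpha>0$ satisfy $m_j(\alpha)>1$ for $j\in I$. Take $c_0$ from Lemma S2. We can fix $k\ge1$ and then $\delta_1>0$ so that the bounded variable
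$$V=c_0\big(|\psi_{j,k}|-\delta_1L^k\big)_+$$
satisfies $EV^\alpha>1$. Assume $\delta\le\delta_1$.

Divide time into consecutive groups of $k+1$ steps. Let $H_d$ be the product of the last $k$ matrices in group $d$. Let $\mathcal H$ be generated by the thresholds at all times that are not first in their group. By Lemma S1(b),
$$c_0|e_jH_de_j^T|\ge V_{jd},\qquad j\in I,$$
where $V_{jd}$ is a copy of $V$ determined by the last $k$ thresholds of node $j$ in group $d$. These copies are independent over $j$ and $d$.

Condition on $\mathcal H$. Apply Lemma S2 to the first matrix of group $d$, with the seminorm $\mathbf x\mapsto|\mathbf xH_de_j^T|$. Iterating over $d$ gives
$$E\big[\,|r_{n(k+1),j}|^s\mid\mathcal H\big]\ge|r_j|^s\prod_{d\le n}V_{jd}^s,\qquad j\in I. \tag{S.5}$$
If $m(s)>1$, take $\alpha=s$ and $\mathbf r=e_j$ in a suitable class. Taking expectations in (S.5) gives $\Gamma_s>1$, a contradiction. Hence $m(s)\le1$.

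From now on replace $s$ by $\min(s,1)$. We still have $\Gamma_s<1$, and the construction above applies with this $s$.

**Step 2: a supermartingale.** Define
$$S(\mathbf r)=\Big(\sum_{t\ge0}|r_t|_2^2\Big)^{1/2},\qquad\Phi(\mathbf r)=\|S(\mathbf r)\|_s,\qquad f_j=\Phi(e_j)\ge1.$$
Since $\Gamma_s<1$, $\Phi$ is finite and $S$ is almost surely a quadratic seminorm. We have
$$S(\mathbf r)^2=|r|_2^2+S'(\mathbf r\mathbf G_1)^2,$$
where $S'$ is a copy of $S$ independent of $\mathbf G_1$. Therefore $\Phi(\mathbf r_t)^s$ is a nonnegative supermartingale. For $l\ge2$ we have $e_j^{[l]}\mathbf G_1=e_j^{[l-1]}$, so $\Phi(e_j^{[l]})=f_j$ for every $l$.

Apply Lemma S2 conditionally on $S'$, and take expectations of $s$th powers. In the first inequality, also use the reverse Minkowski inequality in $L^{s/2}$. This gives
$$|r\odot f|_2\le C\Phi(\mathbf r),\qquad\Phi(w_i)\le Cf_i. \tag{S.6}$$

**Step 3: rare runs improve $\ell^2$ to $\ell^\alpha$.** With $I$ and $\alpha$ as in Step 1, we claim that
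$$\lambda:=\Big(\sum_{j\in I}|r_jf_j|^\alpha\Big)^{1/\alpha}\le C\Phi(\mathbf r). \tag{S.7}$$
We may assume $\lambda>0$. We use the classical Cramér–Lundberg change of measure. Put $\mu=EV^\alpha>1$ and $V_*=\operatorname{ess\,sup}V>1$. Under the law $\tilde P$ that reweights each factor by $V^\alpha/\mu$, Jensen's inequality gives $\tilde E\log V\ge\alpha^{-1}\log\mu>0$.

For $y\ge1$, the first time $T\ge0$ at which $\prod_{d\le T}V_{jd}\ge y$ is therefore finite under $\tilde P$. At that time the product is at most $yV_*$. Consequently
$$P(T<\infty)=\tilde E\Big[\mu^T\prod_{d\le T}V_{jd}^{-\alpha}\Big]\ge(yV_*)^{-\alpha}.$$

Let $\tau$ be the first $n\ge0$ such that $|r_j|f_j\prod_{d\le n}V_{jd}\ge\lambda$ for some $j\in I$. Use the last bound with $y_j=\lambda/(|r_j|f_j)$ for each $j\in I$ with $r_j\ne0$. Since $\sum_jy_j^{-\alpha}=1$, independence across nodes gives
$$P(\tau<\infty)\ge1-\exp(-V_*^{-\alpha}).$$
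The event $\{\tau=n\}$ belongs to both $\mathcal H$ and $\mathcal F_{n(k+1)}$. On it, (S.5) and (S.6) give $E[\Phi(\mathbf r_{n(k+1)})^s\mid\mathcal H]\ge c\lambda^s$. Optional stopping yields $\Phi(\mathbf r)^s\ge c\lambda^sP(\tau<\infty)$, which proves (S.7).

**Step 4: $m(1)\le1$.** Otherwise, by continuity, there are a class $I$ and $\alpha<1$ with $m_j(\alpha)>1$ on $I$. Let $i$ minimize $f$ over $I$. Since $w_{ij}^\alpha\ge\delta^{\alpha-1}w_{ij}$, Assumption 3, (S.7) and (S.6) give
$$(\omega\delta^{\alpha-1})^{1/\alpha}f_i\le\Big(\sum_{j\in I}w_{ij}^\alpha f_j^\alpha\Big)^{1/\alpha}\le C\Phi(w_i)\le Cf_i.$$
This is impossible for small $\delta$. Together with Step 1, this proves the first assertion.

**Step 5: from the random model to the mean model.** We have
$$|r\odot f|_p\le C\Phi(\mathbf r). \tag{S.8}$$
For $p=2$ this is (S.6). Otherwise it follows by summing (S.7), with $\alpha=p$, over the finitely many classes.

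Put $h=f^{1-\kappa}$. We show by induction on $n$ that
$$|w_i\Psi_n\odot h|_p\le C_1\theta e^{\eta n}h_i\quad\text{for all }i, \tag{S.9}$$
provided $\delta$ is so small that $C_1\theta\le1$. The constants $C$ in the inductive step depend on neither $n$ nor $C_1$, and $C_1$ is taken to be the last of them.

Assume (S.9) for all indices below $n$; for $n=0$ this is vacuous. Let $p'$ be conjugate to $p$. Fix a column vector $v$ with $|v/h|_{p'}\le1$, and put $v_k=\Psi_kv$. For $k<n$,
$$|w_jv_k|\le e^{\eta k}h_j,\qquad|v_{k,j}|\le Ce^{\eta k}h_j. \tag{S.10}$$
The first bound follows from the induction hypothesis and $C_1\theta\le1$. The second follows from (S.3), because Step 4 gives $|E\psi_{j,k}|\le Ce^{\eta k/2}$.

Start from $\mathbf r_0=w_i$, and let $\sigma$ be the first time at which $\Phi(\mathbf r_t)^s>4\Phi(w_i)^s$. The maximal inequality for nonnegative supermartingales gives $P(\sigma<\infty)\le1/4$. For $t<\sigma$, (S.8) and (S.6) give $|r_t\odot f|_p\le Cf_i$. Since $r_t=w_i\Pi_t$, (S.1) then gives
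$$|r_t\odot h|_2\le|r_t\odot h|_p\le C\theta e^{\eta t/2}h_i,\qquad t<\sigma. \tag{S.11}$$

Let $\mathbf v$ have $v$ in its first block and zeros elsewhere. Then $M_t=\mathbf r_t\bar{\mathbf G}^{n-t}\mathbf v$, $0\le t\le n$, is a martingale with $M_0=w_i\Psi_nv$ and $M_n=r_nv$. Its increments are
$$M_{t+1}-M_t=\sum_jr_{t,j}\sum_l\big(a^\circ_{j,l,t+1}\,v_{n-t-l,j}+b^\circ_{j,l,t+1}\,w_jv_{n-t-l}\big).$$
Given $\mathcal F_t$, the terms indexed by $j$ are independent and centered. By (S.10), the conditional variance is at most $Ce^{2\eta(n-t)}|r_t\odot h|_2^2$. So (S.11) gives
$$E(M_{n\wedge\sigma}-M_0)^2\le C\theta^2h_i^2\sum_{t<n}e^{2\eta(n-t)+\eta t}\le C\theta^2e^{2\eta n}h_i^2.$$
By Chebyshev's inequality, with probability at least $1/2$ we have both $\sigma=\infty$ and $|M_n-M_0|\le C\theta e^{\eta n}h_i$. On this event, (S.11) also gives $|M_n|\le|r_n\odot h|_p\le C\theta e^{\eta n}h_i$.

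Since $M_0$ is deterministic, it follows that $|w_i\Psi_nv|\le C\theta e^{\eta n}h_i$. Taking the supremum over $v$ proves (S.9).

Finally, for small $\delta$,
$$\sum_ne^{-2\eta np}|w_i\Psi_n\odot h|_p^p\le\frac{(C_1\theta)^p}{1-e^{-\eta p}}\,h_i^p<h_i^p.$$
Lemma S1(d) gives $\rho_p(W)\le e^{2\eta}$. ∎

### S4. From small moments to almost sure growth

**Proposition S3.** *Under Assumptions 1 and 4, there are $s_1,C>0$, independent of $N$ and $W$, such that $\Gamma_0\le\Gamma_s\le e^{Cs}\Gamma_0$ for $0<s\le s_1$.*

*Proof.* Let $V$ be an affine function of the coefficients at a single time, with values in a Euclidean space and $E|V|^2>0$. We first show that, for constants $s_0\in(0,1)$ and $C$,
$$E|V|^{-s_0}\le C(E|V|^2)^{-s_0/2}. \tag{S.12}$$

Suppose $V$ is scalar and $EV^2=1$. Write $V=v_0+\sum_jZ_j$, where $Z_j$ is a centered linear combination of the coefficients of node $j$. As in Lemma S2, $|Z_j|\le C\,\mathrm{sd}(Z_j)$. Put $\sigma=\mathrm{sd}(V)$ and $\mu=\max_j\mathrm{sd}(Z_j)$. For $0<y\le1/16$, there are three cases.

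- If $\mu\ge y^{1/2}$, apply Assumption 4 to the term with the largest variance, conditionally on the others. This gives $P(|V|\le y)\le K_0y^{\nu/2}$.
- If $\sigma\le y^{1/4}$, then $|v_0|-y\ge1/2$. Chebyshev's inequality gives $P(|V|\le y)\le4y^{1/2}$.
- Otherwise, the Berry–Esseen theorem gives $P(|V|\le y)\le C(y+\mu)/\sigma\le Cy^{1/4}$.

This proves (S.12) for scalars, with $s_0=\min(\nu/4,1/8)$.

For vectors, let $\zeta$ be an independent standard Gaussian vector and put $\Sigma=EVV^T$. Then
$$E|\zeta_1|^{-s_0}\,E|V|^{-s_0}=E|\zeta^TV|^{-s_0}\le C\,E(\zeta^T\Sigma\zeta)^{-s_0/2}\le C(\operatorname{tr}\Sigma)^{-s_0/2}E|\zeta_1|^{-s_0}.$$
The last step diagonalizes $\Sigma$ and uses the convexity of $x^{-s_0/2}$. This proves (S.12).

It follows that $\Delta=\log|V|-\frac12\log E|V|^2$ satisfies $Ee^{s_0|\Delta|}\le C$. A Taylor expansion then gives
$$E\exp\{s(\log|V|-E\log|V|)\}\le e^{Cs^2},\qquad0<s\le s_1:=s_0/2. \tag{S.13}$$

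Let $P_t=\mathbf G_t\cdots\mathbf G_1$ and $F=\log\|P_t\|_F$. If $P_t=0$ almost surely for some $t$, all the rates vanish. Assume otherwise. Given $\mathcal F_{k-1}$, the quantity $E[\|P_t\|_F^2\mid\mathcal F_k]$ is the squared norm of an affine function of the coefficients at time $k$. Applying the bound on $\Delta$ for $k=1,\dots,t$ in turn shows that $F$ is finite and integrable.

Let $E_k$ integrate over the thresholds at time $k$ only. The $k$th increment of the Doob martingale of $F$ is $E[F-E_kF\mid\mathcal F_k]$. Since $P_t$ is affine in the coefficients at time $k$, Jensen's inequality and (S.13) bound the conditional moment generating function of this increment by $e^{Cs^2}$. Hence
$$E\|P_t\|_F^s\le\exp(sEF+Cs^2t).$$
Raise both sides to the power $1/(st)$ and let $t\to\infty$. ∎

### S5. Proofs of the main results

**A reduction.** Fix $s>0$, and let $\Lambda_s$ be the maximum appearing in Theorem 1 or Theorem 2. Dividing all lag-$l$ coefficients by $z^l$ preserves the hypotheses. It divides $\Gamma_s$, $m$, $\rho_p(W)$ and $\rho(\bar{\mathbf G})$ by $z$. It therefore suffices to prove, for each $\eta\in(0,1)$ and small $\delta$, the implications
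$$\text{(U)}\quad\Lambda_s<1\ \Rightarrow\ \Gamma_s\le e^{3\eta},\qquad\qquad\text{(L)}\quad\Gamma_s<1\ \Rightarrow\ \Lambda_s\le e^{3\eta}.$$
Indeed, apply them to the finitely many rescalings $z\in\eta\mathbb N\cap(0,L+2]$, and recall that $\Gamma_s\le L$. Then (U) gives $\Gamma_s\le e^{3\eta}(\Lambda_s+\eta)$, and (L) gives $\Lambda_s\le e^{3\eta}(\Gamma_s+\eta)$. Now let $\eta\to0$.

In both theorems, $\Lambda_s$ does not depend on $s\in(0,1]$. The case $s=0$ thus follows from Proposition S3, by letting $\delta\to0$ and then $s\to0$.

**Proof of Theorem 1.** Under either hypothesis, $m(s\vee1)\le1$. For (U) this follows from $\mathcal R(W)\ge m(1)$. For (L) it follows from Proposition S2 with $p=2$.

Let $p$ be the largest number in $[1,2]$ with $m(p)\le e^\eta$. It does not depend on $W$. By continuity, $p>1$, and either $p=2$ or $m(p)=e^\eta>1$.

For (L), all the $m_i$ equal $m$, so Proposition S2 gives $\rho_p(W)\le e^{2\eta}$. Hence $\Lambda_s\le e^{2\eta}$.

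For (U), there is $p_0\in(1,2]$ with $m(p_0)<1$ and $\rho_{p_0}(W)<1$. Then $p\ge p_0$, so $\rho_p(W)<1$. Lemma S1(d) provides $g>0$ with $|w_i\Psi_n\odot g|_p\le g_i$ for all $i,n$. Put $u=\max(p,s)$. Then $m(u)\le e^\eta$, and the maximality of $p$ gives $p=\min(u,2)$. Proposition S1 yields $\Gamma_s\le\Gamma_u\le e^{2\eta}$. ∎

**Proof of Theorem 2.** For (L), Proposition S2 with $p=2$ gives $m(s\vee1)\le1$ and $\rho_2(W)\le e^{2\eta}$. By (S.2), $\|W\Psi_n\|=O(e^{3\eta n})$. By (S.3), the same holds for $\|\Psi_n\|$. Hence $\rho(\bar{\mathbf G})\le e^{3\eta}$.

For (U), choose $u>1$ with $u\ge s$ and $m(u)\le e^\eta$. Since $|x|_p\le|x|_1$, it suffices to verify the hypothesis of Proposition S1 in the $\ell^1$ norm.

In case (a), all $\Psi_n$ are nonnegative, and $g=\sum_n\Psi_n\mathbf 1\ge\mathbf 1$ is finite because $\rho(\bar{\mathbf G})<1$. It satisfies $g=\mathbf 1+\sum_l\bar G_lg$. By induction, $\Psi_ng\le g$. Also $(\sum_l\bar b_{i,l})\,w_ig\le g_i$. Therefore $|w_i\Psi_n\odot g|_1\le w_ig\le Cg_i$.

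In case (b), $\Psi_n$ is a polynomial in $W$. At an eigenvalue $\lambda$ of $W$, this polynomial equals the sum of all monomials of degree $n$ in the $q$ roots of
$$z^q-\sum_l(\bar a_l+\bar b_l\lambda)z^{q-l}.$$
These roots are eigenvalues of $\bar{\mathbf G}$, so the sum has modulus at most $(n+1)^{q-1}$. Conjugation by $\mathrm{diag}(\pi_i^{1/2})$ makes $W$ symmetric, and hence $\|\Psi_n\|\le K^{1/2}(n+1)^{q-1}$.

The vector $w_i\Psi_n$ has at most $K(n+1)^D/\delta$ nonzero entries, and $|w_i|_2\le\delta^{1/2}$. By the Cauchy–Schwarz inequality,
$$|w_i\Psi_n|_1\le K(n+1)^{D/2+q-1}\le Ce^{\eta n}.$$
So $g=\mathbf 1$ works. ∎

**Proof of Corollary 1.** We use the following theorem of Bougerol and Picard (1992). Suppose the pairs $(\mathbf G_t,\mathcal E_t)$ are i.i.d., the logarithms of their norms have integrable positive parts, and no proper affine subspace is almost surely invariant under the recursion. Then a stationary solution exists if and only if $\Gamma_0<1$. It is then unique and equals $\sum_{n\ge0}\mathbf G_t\cdots\mathbf G_{t-n+1}\mathcal E_{t-n}$.

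Given the initial state and the thresholds, $\mathbf X_q$ is an invertible affine function of $(\epsilon_1,\dots,\epsilon_q)$. It therefore has a density, which rules out an invariant proper affine subspace. The existence statements now follow from Theorems 1 and 2.

In case (i), if $m(s)<1$, then $\Gamma_s<1$ for small $\delta$, and the series converges in $L^s$.

Conversely, suppose the solution has a finite moment of order $s$. Run the recursion from two independent stationary states $\mathbf X_0,\mathbf X_0'$, using the same later thresholds and errors. Then $E|\mathbf G_t\cdots\mathbf G_1(\mathbf X_0-\mathbf X_0')|_2^s$ is bounded in $t$. Since $\mathbf X_0-\mathbf X_0'$ has a density, the continuous function $M\mapsto E|M(\mathbf X_0-\mathbf X_0')|_2^s$ has a positive minimum on $\{\|M\|=1\}$. Hence $\Gamma_s\le1$. For small $\delta$, this is impossible when $m(s)>1$. ∎

**Proof of Theorem 3.** Assumptions 1–4 hold, and direct integration gives
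$$\bar a=0.2,\qquad m(1)=\frac{2.17^2+1.77^2}{2\cdot3.94}<0.996,\qquad m(1.1)=\Big(\frac{2.17^{2.1}+1.77^{2.1}}{2.1\cdot3.94}\Big)^{1/1.1}>1.01.$$
Lubotzky, Phillips and Sarnak (1988) construct connected, nonbipartite 6-regular graphs of arbitrarily large girth whose adjacency eigenvalues, other than $6$, have modulus at most $2\sqrt5$. Let $W_0$ be the normalized adjacency matrix of such a graph, with $N_0$ vertices. For $k\ge2$, put
$$W^{(k)}=W_0\otimes k^{-1}\mathbf 1_k\mathbf 1_k^T,\qquad\text{so that}\quad\delta=\frac1{6k}.$$
The set of eigenvalues of $W^{(k)}$ does not depend on $k$. Also
$$\rho(\bar{\mathbf G})=\rho(0.2I-W^{(k)})\le\max\{0.8,\ 0.2+\sqrt5/3\}<0.95.$$

Fix $k$ so large that $\delta\le\delta_0$ and the error in Theorem 1 is below $0.005$ for every choice of $W_0$. Suppose the girth exceeds $2n+1$. Then all walks of length at most $n+1$ between two given vertices of the base graph have the same parity. So no cancellation occurs in the binomial expansion of $W^{(k)}(0.2I-W^{(k)})^n$, and $|w_i\Psi_n|_1=1.2^n$.

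This row has at most $6^{n+2}k$ nonzero entries. Hölder's inequality gives
$$|w_i\Psi_n|_{1.1}\ge1.2^n(6^{n+2}k)^{-1/11}\ge1.019^n(36k)^{-1/11}.$$
Choose $n$ so that the right side exceeds $1.01^n$, and then choose $W_0$ with girth above $2n+1$. Every row sum of $Q_{1.1}(1.01)$ now exceeds one. Hence $\rho_p(W^{(k)})\ge1.01$ for $p\le1.1$, while $m(p)>1.01$ for $p\ge1.1$. Thus $\mathcal R(W^{(k)})\ge1.01$, and $\Gamma_0>1$.

Now keep $W_0$ fixed and let $k'\to\infty$. The matrices $W^{(k')}$ satisfy case (b) of Theorem 2 with $K=N_0$ and $D=0$. Their growth rates $\Gamma_0$ therefore tend to $m(1)<1$. ∎
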